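\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Chain Climber Attack: Maximal attacks for randomized mixtures of nonlinear classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Maximal attacks for mixtures of nonlinear classifiers}
\institute{}
\maketitle

\begin{abstract}
An attack on a mixture of classifiers is maximal if no admissible perturbation fools a strict superset of the classifiers that it fools. Gnecco Heredia, Negrevergne and Chevaleyre gave a maximal attack for binary linear classifiers. We give one for Lipschitz classifiers with any architecture and any number of classes. It is maximal up to a margin $\gamma$, and exactly maximal for small $\gamma$ unless ties are needed. Its cost is nearly linear in the number of classifiers, linear in the dimension and polynomial in the Lipschitz constant. The only exponential factor is $2^{O(w^2R^2/\gamma^2)}$, where $R$ is the Euclidean radius of the threat model and $w$ bounds the Gaussian width of the gradients of each classifier. Binary linear classifiers have $w=0$. The exponent is optimal up to a constant: unconditionally for gradient-based attacks and, under the exponential time hypothesis, for multiclass linear classifiers with \emph{every} fixed configuration of class weights.
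\end{abstract}

\section{Introduction}

Small perturbations of an input can change the prediction of an accurate classifier~\cite{goodfellow}. One proposed defense is to keep $m$ classifiers and to draw one of them at random for each prediction~\cite{pinot,meunier}. Evaluating such a mixture calls for attacks with guarantees, since a weak attack makes it look more robust than it is.

Most known guarantees concern binary linear classifiers. Dbouk and Shanbhag~\cite{dbouk} showed that their attack ARC is \emph{effective} in this setting: if the classifiers are all correct and one of them can be fooled, ARC fools at least one. Gnecco Heredia et al.~\cite{lca} introduced the stronger property of \emph{maximality}. Their main theorem \cite[Theorem~2]{lca} states that the Lattice Climber Attack (LCA), with suitable parameters, is maximal for binary linear classifiers. Finding an optimal attack is NP-hard in the same setting~\cite{perdomo,lca}. For linear classifiers with $K$ classes, Perdomo and Singer~\cite{perdomo} find an optimal attack by solving $K^m$ convex programs. The extensions of these three methods to neural networks come without guarantees.

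In this work we extend the maximality theorem of~\cite{lca} to all Lipschitz classifiers, and we determine what the extension costs. The relevant parameter is $\kappa=(wR/\gamma)^2$, where $w$ measures how far each classifier is from binary linear, $R$ is the radius of the threat model and $\gamma$ is a margin. We make three contributions. First, in Section~\ref{sec:limits}, we show that exact maximality is NP-hard for linear classifiers with three classes, and that maximality up to a margin costs $2^{\Omega(\kappa)}$. Second, in Section~\ref{sec:binary}, we reach a maximal set with a pool of classifiers whose size does not depend on $m$. This lowers the dependence on $m$ from quadratic to linear, already in the setting of~\cite{lca}. Finally, in Section~\ref{sec:general}, we prove the main result, Theorem~\ref{thm:main}: an attack on arbitrary Lipschitz classifiers whose only exponential factor is $2^{O(\kappa)}$.

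\section{Preliminaries}

\subsubsection{Notations.}
We write $[m]=\{1,\dots,m\}$, $\norm{\cdot}$ for the Euclidean norm and $\xi$ for a standard Gaussian vector. The support function and the Gaussian width of a nonempty bounded set $G\subset\R^d$ are
\[
\sigma_G(v)=\sup_{a\in G}\ip{a}{v},\qquad \omega(G)=\E\,\sigma_G(\xi).
\]
We use some standard properties~\cite[Section~7.5]{vershynin}. The width is monotone, positively homogeneous, invariant under isometries and additive under Minkowski sums. It satisfies $\operatorname{diam}G\le\sqrt{2\pi}\,\omega(G)$. The convex hull of $n$ points in a ball of radius $s$ has width at most $s\sqrt{2\ln n}$.

\subsubsection{Problem setting.}
Fix a labeled point $(x,y)\in\R^d\times[K]$ and a mixture of classifiers $h_1,\dots,h_m$. Each $h_i$ predicts a class with the largest score under a Lipschitz function $f_i:\R^d\to\R^K$. Its \emph{margin} at a perturbation $\delta$ is
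\[
g_i(\delta)=\max_{c\ne y}f_i(x+\delta)^{(c)}-f_i(x+\delta)^{(y)}.
\]
Let $F(\delta)=\{i:h_i(x+\delta)\ne y\}$ be the set of fooled classifiers. Then $i\in F(\delta)$ if $g_i(\delta)>0$, and $i\notin F(\delta)$ if $g_i(\delta)<0$. Our results hold for any rule that breaks ties.

Let $G_i$ be a bounded set that contains $\nabla g_i(u)$ for almost every $u\in\R^d$. Integrating along almost every line parallel to $v$ and using continuity gives
\begin{equation}\label{eq:increment}
-\sigma_{G_i}(-v)\le g_i(u+v)-g_i(u)\le\sigma_{G_i}(v)\qquad\text{for all }u,v.
\end{equation}
The attacker is given numbers $L>0$ and $w\ge0$ such that
\[
\sup_{a\in G_i}\norm{a}\le L\quad\text{and}\quad\omega(G_i)\le w\qquad\text{for every }i.
\]
No relation between different classifiers is assumed. The width of a set of gradients is the \emph{gradient complexity} studied by Eldan~\cite{eldan} in the theory of large deviations. It vanishes exactly for affine functions.

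\subsubsection{Adversarial attacks on mixtures.}
The admissible perturbations form the ball $B=\{\delta:\norm{\delta}_p\le\epsilon\}$, where $p\in[1,\infty]$. Its Euclidean radius is $R=\epsilon\, d^{\max(0,\,1/2-1/p)}$, and $\Pi$ denotes the Euclidean projection onto it. The \emph{adversarial lattice} of~\cite{lca} consists of $\emptyset$ and the sets $F(\delta)$ for $\delta\in B$, ordered by inclusion. A perturbation $\delta\in B$ is \emph{maximal} if $F(\delta)$ is a maximal element.

An \emph{oracle call} takes an index $i$ and a point $u\in\R^d$, which need not lie in $B$. It returns $h_i(x+u)$, $g_i(u)$ and, for almost every $u$, the gradient $\nabla g_i(u)$. In upper bounds we count oracle calls, projections and operations on real numbers. The latter include drawing a Gaussian number and evaluating a standard function.

\section{Limits of existing attacks}\label{sec:limits}

\subsection{LCA and its limitations}

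LCA visits the classifiers in order and keeps a pool of those it has fooled together. For each new classifier, it runs $T$ steps of projected gradient descent (PGD) on the average reverse hinge loss of the enlarged pool. The new classifier stays if this loss reaches zero.

The guarantee of LCA is limited in three ways. It relies on convexity of the loss, which fails with three classes. The pool can grow to size $m$, so LCA uses up to $Tm(m+1)/2$ gradients. Lastly, the theorem only asserts that a suitable $T$ exists.\footnote{The proof of \cite[Lemma~1]{lca} proposes $T>\epsilon^2m^2$, on the grounds that the loss takes finitely many values. The loss is continuous, so that argument does not establish a bound on $T$.}

\subsection{Maximality up to a margin}

For a quantitative statement, we compare an attack with perturbations that fool their classifiers by some margin.

\begin{definition}[$\gamma$-maximality]
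Let $\gamma>0$. A set $S\subseteq[m]$ is \emph{$\gamma$-vulnerable} if some $z\in B$, called a \emph{witness}, has $g_i(z)\ge\gamma$ for all $i\in S$. A perturbation $\delta\in B$ is \emph{$\gamma$-maximal} if no $\gamma$-vulnerable set strictly contains $F(\delta)$.
\end{definition}

This notion includes exact maximality. Define
\[
\gamma^*=\min_{S\text{ maximal}}\ \max_{z\in B}\ \min_{i\in S}g_i(z),
\]
where a minimum over the empty set is $+\infty$. If $\gamma\le\gamma^*$, all maximal elements are $\gamma$-vulnerable, so every $\gamma$-maximal perturbation is maximal. We have $\gamma^*>0$ unless some maximal set can be fooled only through a tie. That degenerate case has to be excluded for LCA too (Appendix~\ref{app:ties}).

Our bounds involve two scale-free quantities,
\[
\kappa=(wR/\gamma)^2\qquad\text{and}\qquad\Lambda=1+(LR/\gamma)^2.
\]
We first show that neither the margin nor an exponential dependence on $\kappa$ can be avoided. For a finite set $G$, say that a linear classifier has \emph{shape} $G$ if it has $|G|+1$ classes and the weight vectors of the classes other than $y$ form an isometric copy of $G$. For such classifiers we can take $w=\omega(G)$. The randomized exponential time hypothesis (ETH, see~\cite{eth}) states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $2^{c_0n}\operatorname{poly}(n)$.

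\begin{theorem}[Hardness for every shape]\label{thm:hard}
Fix a finite set $G$ of at least two rational vectors, and consider mixtures of linear classifiers of shape $G$.
\begin{enumerate}
\item For every $p\in[1,\infty]$, finding a maximal perturbation is NP-hard.
\item Under the randomized ETH there is a constant $c>0$, independent of $G$ and $p$, with the following property. For $p\in[2,\infty]$ and $w=\omega(G)$, no algorithm finds a $\gamma$-maximal perturbation with probability $2/3$ in time $2^{c\kappa}$ times a polynomial in $\Lambda$ and the input length.
\end{enumerate}
\end{theorem}

Taking $|G|=2$ shows that exact maximality is already hard with three classes. For attacks that access the classifiers through the oracle, the classical argument of hiding a bump function~\cite{ny} gives an unconditional bound.

\begin{theorem}[Oracle lower bound]\label{thm:oracle}
Let $p\in[1,\infty]$, $m\ge1$ and $\kappa\ge500$. In a suitable dimension, there is a family of mixtures of $m$ classifiers with parameters $\kappa$ and $\Lambda=26$ on which any attack that is $\gamma$-maximal with probability $2/3$ needs at least $m\,e^{\kappa/400}/3$ oracle calls.
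\end{theorem}

The proofs are in Appendices~\ref{app:hard} and~\ref{app:oracle}.

\section{Chain Climber attack}

We now present the Chain Climber Attack (CCA). Like LCA and the earlier algorithm of Gunopulos et al.~\cite{gunopulos}, it grows a pool greedily. It stores only classifiers that some candidate perturbation failed to fool, an idea familiar from Clarkson's algorithm~\cite{clarkson} and from core-sets~\cite{bhi}. The candidates come from a procedure of the following kind, which is a form of mistake-bounded learning~\cite{littlestone}.

\begin{definition}[Search]
A \emph{search} repeatedly proposes a point $u\in B$. An opponent either stops it or answers with an index $i\notin F(u)$. The search has \emph{length} $Q$ if, unless stopped, it gives up after at most $Q$ proposals. A run is \emph{faulty} if it gives up although the set of all its answers is $\gamma$-vulnerable. The search has \emph{error} $\beta$ if, against every opponent, a run is faulty with probability at most $\beta$.
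\end{definition}

A search yields a procedure $\textsc{Test}(S)$ for attacking a set $S$. Start a new run and answer each proposal $u$ with an element of $S\setminus F(u)$. If there is none, the test succeeds and returns $u$. If the run gives up, the test fails.

Algorithm~\ref{alg:climb} uses one further run, the \emph{outer run}, to choose which classifiers to test. A classifier enters the pool only as an answer to the outer run. Hence the pool never has more than $Q$ members.

\begin{algorithm}[t]
\caption{Climbing with a small pool}\label{alg:climb}
\begin{algorithmic}[1]
\State Set $P=\emptyset$ and $\delta=0$. Mark all indices as untested. Start the outer run.
\While{the outer run proposes a point $u$}
  \If{$P\not\subseteq F(u)$}
    \State Answer with an element of $P\setminus F(u)$.
  \Else
    \State Take the untested $j\notin F(u)$ one by one, marking each as tested and calling $\textsc{Test}(P\cup\{j\})$, until a test succeeds.
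    \If{no test succeeded} \Return $u$ \label{line:early}
    \EndIf
    \State Let $\delta$ be the point found by the successful test. Add $j$ to $P$ and answer $j$.
  \EndIf
\EndWhile
\State \Return $\delta$ \label{line:late}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:climb}
Given a search of length $Q$ and error $\beta$, Algorithm~\ref{alg:climb} returns a $\gamma$-maximal perturbation with probability at least $1-(m+1)\beta$. It starts at most $m+1$ runs and makes at most $2mQ^2$ oracle calls outside them.
\end{lemma}

The proof is in Appendix~\ref{app:climb}. It remains to construct short searches.

\subsection{Binary linear classifiers}\label{sec:binary}

When the margins are affine, the perceptron~\cite{novikoff} and the ellipsoid method~\cite{ny} are searches with error zero. This gives a quantitative form of \cite[Theorem~2]{lca} that is linear in $m$ (proof in Appendix~\ref{app:binary}).

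\begin{corollary}\label{cor:binary}
For binary linear classifiers, a deterministic attack finds a $\gamma$-maximal perturbation with $O(mQ^2)$ oracle calls, where $Q=\min\{\Lambda,\ d^2\ln(2d\Lambda)\}$. The numbers of projections and other operations are $m\cdot\operatorname{poly}(d,Q)$.
\end{corollary}

\subsection{Multiclass Lipschitz classifiers}\label{sec:general}

For a nonlinear margin, the gradient at the current point need not point towards a witness. We therefore branch over several moves, one of which gets closer to it. Branching of this type appears in algorithms for satisfiability~\cite{schoning,dantsin}, in clustering~\cite{bhi}, and in the learner of Diakonikolas et al.~\cite{dkm}, which guesses the updates of a mistake-bounded algorithm. A direct use of it would put the product of $\Lambda$ and the logarithm of the number of moves in the exponent. Two ideas reduce the exponent to $O(\kappa)$.

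The first is to branch rarely. For each $i$, we compute once a vector $a_i\in G_i$, namely the gradient at a Gaussian point, and we write
\[
g_i(u)=\ip{a_i}{u}+r_i(u).
\]
We take many perceptron steps along the vectors $a_i$ without branching. We then branch once, on the \emph{average} of the remainders $r_i$ encountered. The gradients of this average still have width at most $w$.

The second is to use moves of many lengths, so that a large number of alternatives is paid for by a large decrease in distance. Such moves are supplied by Talagrand's majorizing measure theorem~\cite{talagrand}. We use the constructive form due to Borst et al.~\cite[Theorems~1.1 and~1.3, with Definition~1.1, (1.9) and (1.19)]{bdos}.

\begin{proposition}[Talagrand; Borst, Dadush, Olver and Sinha]\label{prop:chain}
There are an absolute constant $C\ge1$ and a deterministic algorithm with the following property. Given a finite set $X\subset\R^d$, it computes in $d\,|X|^{O(1)}$ operations a spanning tree on $X$ and edge labels $p_e>0$ with $\sum_ep_e\le1/2$, such that every path in the tree satisfies
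\[
\sum_{e\in\mathrm{path}}\norm{e}\sqrt{\ln(1/p_e)}\le C\,\omega(X).
\]
Here an edge is identified, up to sign, with the difference of its endpoints.
\end{proposition}

We apply this to a sample of gradients. Increase $w$ if necessary so that $w\ge\gamma/(8R)$, which changes $\kappa$ by at most $1/64$. For a target error $\beta\in(0,1)$, set
\begin{gather*}
\tau=\frac{\gamma}{8},\qquad \rho=\frac{\tau}{w},\qquad k=\frac{R^2}{\rho^2}=64\kappa,\qquad \eta=\frac{\tau}{L^2},\qquad T=\Big\lceil\frac{L^2}{w^2}\Big\rceil\le64\Lambda,\\
N=2e^{6C^2k},\qquad M_0=\lceil(8\pi ke^k)^2\rceil,\qquad M=M_0\lceil\log_2(N/\beta)\rceil.
\end{gather*}
Algorithm~\ref{alg:search} explores a tree of nodes $(\delta,b)$. Such a node stands for the hypothesis that a witness lies within squared distance $b$ of $\delta$.

\begin{algorithm}[t]
\caption{Chaining search}\label{alg:search}
\begin{algorithmic}[1]
\State Create the node $(0,R^2)$.
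\While{there is an unprocessed node $(\delta,b)$ with $b\ge0$}
  \State Mark it as processed. Set $u_0=\delta$ and $n=0$.
  \Repeat
    \State Propose $u_n$ and receive $i_n$. Set $u_{n+1}=\Pi(u_n+\eta a_{i_n})$ and increase $n$ by one.
  \Until{$n=T$ or $\norm{u_n-\delta}>\rho$}
  \State Create the child $\big((\delta+u_n)/2,\ b-\rho^2/4\big)$. \label{line:mid}
  \State Let $r=\frac1n\sum_{t<n}r_{i_t}$. Draw new independent Gaussian vectors $\xi_1,\dots,\xi_M$.
  \State Apply Proposition~\ref{prop:chain} to $X=\{0\}\cup\{\nabla r(\delta+\rho\xi_j):j\in[M]\}$.
  \For{each edge $e$, with $s_e=(\rho/C)\sqrt{\ln(1/p_e)}$}
    \State Create the two children $\big(\Pi(\delta\pm s_e\,e/\norm{e}),\ b-s_e^2\big)$. \label{line:edge}
  \EndFor
\EndWhile
\State Give up.
\end{algorithmic}
\end{algorithm}

The next lemma shows that the sample detects every large increase of $r$. It must hold for all directions at once, because the final pool, and hence the witness, depends on the sample.

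\begin{lemma}\label{lem:sample}
Let $r:\R^d\to\R$ be Lipschitz, with gradient almost everywhere in a set $A$ such that $0\in A$ and $\omega(A)\le w$. Fix $\delta$ and let $X=\{0\}\cup\{\nabla r(\delta+\rho\xi_j):j\in[M]\}$. With probability at least $1-\beta/N$, all $v$ with $\norm{v}\le R$ satisfy
\begin{equation}\label{eq:detect}
r(\delta+v)-r(\delta)\ge4\tau\quad\Longrightarrow\quad\sigma_X(v)>\tau.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:search}
Algorithm~\ref{alg:search} processes at most $N$ nodes. It is a search of length $NT$ and error $\beta$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:sample} and~\ref{app:search}. CCA is Algorithm~\ref{alg:climb} run with Algorithm~\ref{alg:search} as its search. Combining the lemmas gives the main result (proof in Appendix~\ref{app:main}).

\begin{theorem}[CCA is maximal for Lipschitz classifiers]\label{thm:main}
Consider any mixture of $m$ classifiers with Lipschitz scores, any number of classes and any $p\in[1,\infty]$. For all $\gamma>0$ and $\beta\in(0,1/2)$, CCA returns a $\gamma$-maximal perturbation with probability at least $1-\beta$. It uses at most
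\[
m\,\Lambda^2\,2^{O(1+\kappa)}\log(m/\beta)
\]
oracle calls and projections, and $m\,d\,\Lambda^2\,2^{O(1+\kappa)}\log^{O(1)}(m/\beta)$ other operations. The implied constants are absolute. If $\gamma\le\gamma^*$, then with the same probability the fooled classifiers form a maximal element of the adversarial lattice.
\end{theorem}

The proof uses only that $B$ is closed and convex, contains $0$, and lies within distance $R$ of $0$. Box constraints on the input are therefore allowed. Theorem~\ref{thm:oracle} shows that both the factor $m$ and the order of the exponent are necessary.

\paragraph{Multiclass linear classifiers.}
Suppose that, in each classifier, the weight vectors of the wrong classes lie in a ball of radius $s$. Then we can take $w=s\sqrt{2\ln(K-1)}$. The exponential factor becomes $(K-1)^{O(s^2R^2/\gamma^2)}$, to be compared with the $K^m$ programs of the exact method of~\cite{perdomo}. For classifiers of shape $G$ and $p\ge2$, Theorems~\ref{thm:hard} and~\ref{thm:main} give matching exponents $\Theta(\omega(G)^2R^2/\gamma^2)$, with constants that do not depend on $G$.

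\paragraph{Neural networks.}
Suppose that $g_i(u)=\ip{a}{u}+\phi(Wu)$. Here $W$ is the first layer, $\phi$ represents the rest of the network, and $a$ is an optional linear term. At every point of differentiability, $\ip{\nabla g_i(u)-a}{v}\le\operatorname{Lip}(\phi)\norm{Wv}$ for all $v$. The gradients thus have width at most $\operatorname{Lip}(\phi)\norm{W}_F$. Given this product and $R/\gamma$, the exponent depends neither on the depth, nor on the number of neurons, nor on the input dimension.

\section{Conclusions and future work}

Maximal attacks exist well beyond binary linear classifiers, and their cost is governed by the Gaussian width of the gradients. When $\Lambda$ is polynomially bounded, CCA runs in polynomial time as long as $\kappa=O(\log(md))$. These results are worst-case statements. The constant in the exponent is large, the attack needs valid bounds $L$ and $w$, and we make no claim about its performance on trained networks. It would be useful to find the best constant, and to decide whether the second part of Theorem~\ref{thm:hard} extends to $1<p<2$.

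\newpage
\appendix
\noindent\textbf{\Large Supplementary Material}

\section{Supplementary details}

\subsection{Ties}\label{app:ties}

Suppose that ties count as errors, as in~\cite{lca}. Take $d=p=2$, $\epsilon=1$, $g_1(\delta)=\delta^{(1)}+\delta^{(2)}-1/2$ and $g_2(\delta)=\delta^{(1)}-1$. The only maximal perturbation is $(1,0)$, and $\gamma^*=0$.

Run LCA in this order with Euclidean PGD and step size $\eta$. If it accepts $h_1$, the current point has a positive second coordinate. Later gradient steps and projections keep this coordinate positive. If it rejects $h_1$, then $T\eta<1$, so the second run cannot travel from $0$ to $(1,0)$. Hence no choice of $T$ and $\eta$ makes LCA maximal here.

\subsection{A binary code}\label{app:code}

Both lower bounds use the Gilbert--Varshamov bound in the following form: $\{-1,1\}^D$ contains at least $e^{D/8}$ points with pairwise Euclidean distances at least $\sqrt D$. Indeed, by Hoeffding's inequality a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of the cube, so such points can be chosen greedily.

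\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Let $G\subset\mathbb Q^\ell$. Put $D=8\ell$ and pad $G$ with zeros to a subset of $\R^D$. Fix a rational $\gamma$ with $\omega(G)/16\le\gamma<\omega(G)/8$. By Appendix~\ref{app:code}, there are vectors $c_\alpha\in\{-1,1\}^D$, indexed by $\alpha\in\{0,1\}^\ell$, with pairwise distances at least $\sqrt D$.

\paragraph{A gadget that selects $\ell$ bits.}
Consider points $(v,\pi)\in\R^D\times\R^{\{0,1\}^\ell}$. Let $z_\alpha=(c_\alpha,\mathbf e_\alpha)$, where $\mathbf e_\alpha$ is a standard basis vector. Call a function of $(v,\pi)$ \emph{valid} if it is at least $\gamma$ at every $z_\alpha$, has rational coefficients, and is either affine or the sum of an affine function and $\sigma_{UG}(v-v_0)$, for an orthogonal matrix $U$ and a vector $v_0$.

We claim that there is a finite family of valid functions such that, wherever they are all nonnegative, some coordinate $\pi_\alpha$ exceeds $3/4$.

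Include the functions $\gamma(2\pm t)$ for every coordinate $t$ of $(v,\pi)$. They are valid and confine the point to the cube $[-2,2]^{D+2^\ell}$. The points of this cube with $\max_\alpha\pi_\alpha\le3/4$ form a compact set. By continuity and compactness, it suffices to find for each such point $(v,\pi)$ a valid function that is negative there.

If $(v,\pi)$ is outside the convex hull of the $z_\alpha$, take a large multiple of a rational affine function that separates it strictly from this hull. Otherwise $\pi$ is a probability vector and $v=\sum_\alpha\pi_\alpha c_\alpha$. Since $\sum_\alpha\pi_\alpha^2\le3/4$, the triangle inequality gives
\[
2\sum_\alpha\pi_\alpha\norm{c_\alpha-v}\ \ge\ \sum_{\alpha,\alpha'}\pi_\alpha\pi_{\alpha'}\norm{c_\alpha-c_{\alpha'}}\ \ge\ \sqrt D/4.
\]
For a uniformly random orthogonal matrix $U$ and any $u\in\R^D$, rotation invariance gives $\E\,\sigma_{UG}(u)=\omega(G)\norm{u}/\E\norm{\xi}\ge\omega(G)\norm{u}/\sqrt D$. Hence some $U$ satisfies
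\[
\sum_\alpha\pi_\alpha\,\sigma_{UG}(c_\alpha-v)\ \ge\ \omega(G)/8\ >\ \gamma.
\]
Now consider the function
\[
(v',\pi')\ \longmapsto\ \gamma+\sigma_{UG}(v'-v_0)-\sum_\alpha\pi'_\alpha\,\sigma_{UG}(c_\alpha-v_0).
\]
For all $U$ and $v_0$, it equals $\gamma$ at every $z_\alpha$. For the chosen $U$ and $v_0=v$, it is negative at $(v,\pi)$. It stays negative when $U$ and $v_0$ are replaced by close enough rational ones, and rational orthogonal matrices are dense in the orthogonal group. This proves the claim. The family depends only on $G$, so it can be built into the reduction.

\paragraph{The reduction.}
Take a 3-CNF formula on $n$ variables. Split the variables into $J=\lceil n/\ell\rceil$ blocks of size $\ell$, adding dummy variables if needed. Give block $j$ its own pair $(v_j,\pi_j)$ and its own copy of the gadget. Suppose that a clause meets the blocks $j_1,\dots,j_s$, where $s\le3$. For each tuple $(\alpha_1,\dots,\alpha_s)$ of assignments to these blocks that falsifies the clause, add the affine function
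\begin{equation}\label{eq:clause}
\gamma\Big(3s-4\sum_{t=1}^s\pi_{j_t,\alpha_t}\Big).
\end{equation}

If $(\alpha_j)_j$ is a satisfying assignment, set $(v_j,\pi_j)=z_{\alpha_j}$. Each sum in~\eqref{eq:clause} is then at most $s-1$, so all the functions are at least $\gamma$. Conversely, suppose that all the functions are nonnegative at some point. Each block $j$ then has an $\alpha_j$ with $\pi_{j,\alpha_j}>3/4$. These assignments satisfy the formula, since a falsified clause would make one of the functions~\eqref{eq:clause} negative.

\paragraph{Realization by classifiers.}
Give each block $4^\ell D+2^\ell$ coordinates of $\delta$, so that $d=J(4^\ell D+2^\ell)$. Define each coordinate of $v_j$ as $2^{-\ell}$ times the sum of its own $4^\ell$ coordinates of $\delta$. Define each coordinate of $\pi_j$ as $2^\ell$ times its own coordinate of $\delta$. Every tuple $(z_{\alpha_j})_j$ is then realized by some $\delta$ with $\norm{\delta}_\infty\le2^{-\ell}$. This $\delta$ lies in $B$ if we choose a rational $\epsilon$ between $2^{-\ell}d^{1/p}$ and twice that number.

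The map $\delta\mapsto v_j$ has orthonormal rows. So each function involving $\sigma_{UG}$ is a maximum of $|G|$ affine functions of $\delta$ whose gradients form an isometric copy of $G$. An affine function also agrees on $B$ with such a maximum: give the other $|G|-1$ pieces sufficiently negative biases. Take $x=0$, use the pieces as the scores of the wrong classes, and give class $y$ the score zero. On $B$, each of our functions is now the margin of a classifier of shape $G$. The construction takes polynomial time.

If the formula is satisfiable, $[m]$ is $\gamma$-vulnerable. Every maximal or $\gamma$-maximal perturbation then fools all the classifiers. If it is unsatisfiable, no admissible perturbation does. This proves the first part.

For $p\ge2$ we have $R^2\le4\cdot4^{-\ell}d\le4J(D+1)\le36(n+\ell)$. Therefore $\kappa\le256R^2\le10^4(n+\ell)$. The ratio $L/\gamma$ is bounded in terms of $G$ alone, so $\Lambda=O(n)$. An algorithm as in the second part, with $c=10^{-4}c_0$, would thus decide 3-SAT in time $2^{c_0n}\operatorname{poly}(n)$. \qed

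\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

We choose a norm $|\cdot|$ and a set $Z\subset B$ whose points are at distance at least $R$ from each other in this norm.
\begin{itemize}
\item If $p\ge2$, take the Euclidean norm and $d=\lfloor\kappa/25\rfloor$. Let $Z$ be $\epsilon d^{-1/p}$ times the code of Appendix~\ref{app:code}.
\item If $p<2$, take the maximum norm and $d=\lfloor e^{\kappa/50}/2\rfloor$. Let $Z$ be $\epsilon$ times the standard basis.
\end{itemize}
In both cases $Z$ has $n\ge e^{\kappa/400}\ge3$ points. Draw $(i,z)$ uniformly from $[m]\times Z$. Let
\[
g_i(u)=\max\{-\gamma,\ \gamma-5\gamma|u-z|/R\},
\]
and let all other margins be the constant $-\gamma$. We can take $L=5\gamma/R$. The gradients have width at most $L\sqrt d$ in the first case and $L\sqrt{2\ln(2d)}$ in the second. Both are at most $\gamma\sqrt\kappa/R$.

Since $\{i\}$ is $\gamma$-vulnerable, a $\gamma$-maximal output must fool $h_i$. It therefore lies in the closed ball of radius $2R/5$ around $z$, outside which $g_i=-\gamma$. These balls are disjoint for different $z$.

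Fix the random bits of an attack that makes at most $q$ calls, and run it with all margins equal to $-\gamma$. Each call in this run would receive a different reply for at most one pair $(i,z)$. The output of this run is correct for at most $m$ pairs. So the attack succeeds with probability at most $(q+m)/(mn)$. For this to reach $2/3$, we need $q\ge mn/3$. \qed

\subsection{Proof of Lemma~\ref{lem:climb}}\label{app:climb}

Each index is tested at most once, so there are at most $m+1$ runs. Each proposal of the outer run adds at most one index to $P$, so every tested set has size at most $Q$. Computing $F(u)$ for the outer run takes at most $mQ$ calls, and answering in the tests takes at most $mQ^2$.

With probability at least $1-(m+1)\beta$, no run is faulty. Assume this, and suppose that a $\gamma$-vulnerable set $S$ strictly contains the set fooled by the output. Note that all subsets of $S$ are $\gamma$-vulnerable.

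Suppose that the output is $u$, in line~\ref{line:early}. Then $P\subseteq F(u)$. Take $j\in S\setminus F(u)$. This index has been tested and is not in $P$, so $\textsc{Test}(P'\cup\{j\})$ failed for some $P'\subseteq P$. Since $P'\cup\{j\}\subseteq S$, the run in that test was faulty, a contradiction.

Suppose instead that the output is $\delta$, in line~\ref{line:late}. The inclusion $P\subseteq F(\delta)$ holds throughout the algorithm, so $P\subseteq S$. The outer run gave up, and all its answers lie in $P$. It was therefore faulty, again a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:binary}}\label{app:binary}

Compute the constant gradients $a_i$ with $m$ calls. By Lemma~\ref{lem:climb}, it suffices to give two searches with error zero and to use the shorter one. In each analysis, $z$ is a supposed witness for all the answers of a run.

\paragraph{Perceptron.}
Start at $u=0$. After the answer $i$, move to $\Pi(u+\gamma a_i/L^2)$. Since $\ip{a_i}{z-u}=g_i(z)-g_i(u)\ge\gamma$, the move lowers $\norm{z-u}^2$ by at least $\gamma^2/L^2$. This can happen at most $\Lambda-1$ times, so the search may give up after $\lfloor\Lambda\rfloor$ answers.

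\paragraph{Ellipsoid method.}
Start with the Euclidean ball of radius $R$. If the center $u$ is outside $B$, cut with the halfspace $\{u':\ip{\Pi(u)-u}{u'-u}\ge0\}$, which contains $B$. Otherwise propose $u$, receive $i$, and cut with $\{u':\ip{a_i}{u'-u}\ge0\}$. Each step multiplies the volume of the ellipsoid by at most $e^{-1/(2d+2)}$.

Let $\theta=1/(4\sqrt\Lambda)$. On the set $(1-\theta)z+\theta B\subseteq B$, the margins of all answers are at least $\gamma-2\theta LR>0$. So no cut removes a point of this set. It contains a Euclidean ball of radius $\theta R/\sqrt d$. The search may therefore give up once it has made more than $2d(d+1)\ln(4\sqrt{d\Lambda})$ steps. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Since $0\in A$, every element of $A$ has norm at most $L_0=\sqrt{2\pi}\,w$. For $\norm{v}\le R$, define
\[
\psi_v(\xi)=\max\{0,\ \ip{\nabla r(\delta+\rho\xi)}{v}-\tau\}\in[0,L_0R].
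\]

\paragraph{One direction.}
Suppose that $r(\delta+v)-r(\delta)\ge4\tau$. The function $\bar r(u)=\E\,r(u+\rho\xi)$ is smooth, with gradient $\E\,\nabla r(u+\rho\xi)$. Inequality~\eqref{eq:increment}, applied to $r$ and $A$, gives $|\bar r-r|\le\rho w=\tau$ everywhere. Hence $\bar r(\delta+v)-\bar r(\delta)\ge2\tau$. By the mean value theorem, some $\theta\in[0,1]$ has $\E\ip{\nabla r(\delta+\theta v+\rho\xi)}{v}\ge2\tau$. It follows that
\[
\E\,\psi_v(\xi+\theta v/\rho)\ge\tau.
\]
The density of $\xi+\theta v/\rho$ with respect to the law of $\xi$ has second moment $\exp(\theta^2\norm{v}^2/\rho^2)\le e^k$. The Cauchy--Schwarz inequality gives $\tau^2\le e^k\,\E\psi_v^2\le e^kL_0R\,\E\psi_v$. Thus
\begin{equation}\label{eq:mean}
\E\,\psi_v\ \ge\ \mu:=\frac{\tau^2e^{-k}}{L_0R}.
\end{equation}

\paragraph{All directions.}
For a batch of $M_0$ samples, let
\[
Y=\sup_{\norm{v}\le R}\Big(\E\,\psi_v-\frac1{M_0}\sum_{j=1}^{M_0}\psi_v(\xi_j)\Big).
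\]
Taking $v=0$ shows that $Y\ge0$. The map $t\mapsto\max\{0,t-\tau\}$ is $1$-Lipschitz. Symmetrization and contraction \cite[Lemmas~26.2 and~26.9]{ssbd} give, with independent uniform signs $\varepsilon_j$,
\[
\E\,Y\le\frac2{M_0}\,\E\sup_{\norm{v}\le R}\sum_{j=1}^{M_0}\varepsilon_j\ip{\nabla r(\delta+\rho\xi_j)}{v}\le\frac{2L_0R}{\sqrt{M_0}}.
\]
Since $L_0^2R^2/\tau^2=2\pi k$, Markov's inequality yields $\Pr[Y\ge\mu]\le4\pi ke^k/\sqrt{M_0}\le1/2$.

There are $\lceil\log_2(N/\beta)\rceil$ independent batches. With probability at least $1-\beta/N$, one of them has $Y<\mu$. By~\eqref{eq:mean}, every $v$ that satisfies the premise of~\eqref{eq:detect} then has $\psi_v(\xi_j)>0$ for some $j$ in this batch. This means that $\sigma_X(v)>\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}

\paragraph{Size of the tree.}
Give the node $(\delta,b)$ the weight $\exp(6C^2b/\rho^2)$. The total weight of its children, divided by its own weight, is
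\[
e^{-3C^2/2}+2\sum_ep_e^6\ \le\ \frac14+\frac1{32}\ <\ \frac12.
\]
So the whole tree has weight at most twice that of the root, which is $N$. Every processed node has $b\ge0$ and hence weight at least one. Thus at most $N$ nodes are processed, and each makes at most $T$ proposals. All proposals lie in $B$, by convexity.

\paragraph{The good event.}
At each node, the gradient of $r$ lies almost everywhere in
\[
A=\frac1n\sum_{t<n}(G_{i_t}-a_{i_t}).
\]
This set contains $0$ and has width at most $w$. Almost surely $X\subseteq A$, so $\omega(X)\le w$. The samples are drawn after $r$ and $\delta$ are fixed, so Lemma~\ref{lem:sample} applies conditionally on the past. With probability at least $1-\beta$, implication~\eqref{eq:detect} holds at every processed node. We show that on this event the run is not faulty.

\paragraph{Following a witness.}
Suppose that the run gives up and that $z$ is a witness for all its answers. Say that a node $(\delta,b)$ \emph{covers} $z$ if $\norm{z-\delta}^2\le b$. The root covers $z$. A covering node has $b\ge0$, so it has been processed. We prove that it has a covering child, which is impossible in a finite tree.

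Let $(\delta,b)$ cover $z$ and put $v=z-\delta$. Then $\norm{v}^2\le b\le R^2$.

\emph{Case 1: $r(z)-r(\delta)\ge4\tau$.} By~\eqref{eq:detect}, some $a\in X$ has $\ip{a}{v}>\tau$. Orient the edges of the path from $0$ to $a$ in the spanning tree, so that they sum to $a$. Proposition~\ref{prop:chain} gives
\[
\sum_{e\in\mathrm{path}}\ip{e}{v}\ >\ \tau=\rho w\ \ge\ \sum_{e\in\mathrm{path}}\norm{e}\,s_e.
\]
Hence some edge has $\ip{e}{v}/\norm{e}>s_e$. Projection onto $B$ does not increase the distance to $z$, so
\[
\big\lVert z-\Pi(\delta+s_ee/\norm{e})\big\rVert^2\le\norm{v}^2-2s_e\frac{\ip{e}{v}}{\norm{e}}+s_e^2\le b-s_e^2.
\]
A child created in line~\ref{line:edge} therefore covers $z$.

\emph{Case 2: $r(z)-r(\delta)<4\tau$.} The gradient of $r_i$ lies almost everywhere in $G_i-a_i$, so $r_i$ is Lipschitz with constant $\sqrt{2\pi}\,w\le3w$. For $t<n$ we have $\norm{u_t-\delta}\le\rho$, and thus $|r_{i_t}(u_t)-r_{i_t}(\delta)|\le3\tau$. Moreover $g_{i_t}(u_t)\le0$ and $g_{i_t}(z)\ge8\tau$. It follows that
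\[
8\tau\le g_{i_t}(z)-g_{i_t}(u_t)\le\ip{a_{i_t}}{z-u_t}+r_{i_t}(z)-r_{i_t}(\delta)+3\tau.
\]
Summing over $t<n$ gives $\sum_{t<n}\ip{a_{i_t}}{z-u_t}\ge n\tau$. Each step satisfies
\[
\norm{z-u_{t+1}}^2\le\norm{z-u_t}^2-2\eta\ip{a_{i_t}}{z-u_t}+\eta^2L^2,
\]
so $\norm{z-u_n}^2\le b-n\tau^2/L^2$. By the parallelogram identity,
\begin{align*}
\Big\lVert z-\frac{\delta+u_n}2\Big\rVert^2
&=\frac{\norm{z-\delta}^2+\norm{z-u_n}^2}2-\frac{\norm{u_n-\delta}^2}4\\
&\le b-\frac{n\tau^2}{2L^2}-\frac{\norm{u_n-\delta}^2}4.
\end{align*}
If $n=T$, then $n\tau^2/L^2\ge\rho^2$. Otherwise $\norm{u_n-\delta}>\rho$. In both cases the right-hand side is at most $b-\rho^2/4$, so the child created in line~\ref{line:mid} covers $z$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Use Algorithm~\ref{alg:search} with error $\beta/(m+1)$. By Lemmas~\ref{lem:climb} and~\ref{lem:search}, the output is $\gamma$-maximal with probability at least $1-\beta$. If $\gamma\le\gamma^*$, such an output is maximal, as shown in Section~\ref{sec:limits}.

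We have $N=2^{O(1+\kappa)}$, $T\le64\Lambda$ and $M\le2^{O(1+\kappa)}\log(m/\beta)$. The vectors $a_i$ cost $m$ oracle calls. Each node uses at most $TM$ calls, $T+2M$ projections and $O(dTM)+dM^{O(1)}$ other operations. At most $(m+1)N$ nodes are processed over all runs. Algorithm~\ref{alg:climb} adds at most $2m(NT)^2$ calls, with $O(d)$ operations for each. Summing these costs gives the stated bounds. \qed

\end{document}
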